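\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\sf Weighted-Graph-Based Change Point Localization\\ via Two Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the localization theorem of Nie and Nicolae (2021), which states that their two weighted-graph scan statistics locate a change point at the minimax rate $1/n$, with exponential tails. The proof rests on one observation. As the candidate split moves away from the true change point, two explicit linear combinations of the average edge weights are exact martingales with bounded increments. One scalar exponential inequality then gives the result for both statistics, with no CUSUM expansion, no concentration in Hilbert space and no remainder terms. The argument is self-contained, holds at every sample size, and applies to bounded symmetric weights whether or not they are of negative type.
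\end{abstract}

\section{Introduction}

A change point is a time at which the distribution of a sequence of observations shifts. One first tests whether there is such a time (detection) and then estimates it (localization). For networks, curves and other complex data, both steps often have to be carried out from pairwise distances alone. \citet{nie2021} regard the distances as edge weights of a complete graph and propose two scan statistics, $S_1$ for changes in location and $S_2$ for changes in scale. Their main localization result, Theorem 4.3, gives the rate $1/n$ with exponential tails for both. That theorem is the subject of this paper.

Earlier analyses of nonparametric localization fall into three groups. Those based on empirical measures maximize a seminorm of the difference between two empirical distributions. \citet{dumbgen1991} and \citet{benhariz2007} obtain the rate $1/n$ in probability, and \citet{ferger2001} obtains exponential tail bounds. Among kernel-based analyses, \citet{garreau2018} give a finite-sample bound of order $\log n/n$ for a least squares estimator that allows several changes. Among distance-based analyses, \citet{matteson2014} prove consistency, and \citet{boniece2023} derive the limit law of the estimator for squared $L^2$ distances by approximating the scan with a CUSUM process. See \citet{song2026} for a recent review. The usual way to get a rate, which Nie and Nicolae also follow, is to split a vector- or measure-valued process into signal and noise and to estimate the resulting terms.

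We work instead with three real numbers: the average weight across the split and the average weight on each side of it. Counting edges gives their conditional expectations after the split moves by one step, and these formulas yield two martingales. We show that the estimate can be far from the change point only if one of these martingales crosses a line, or the statistic at the true change point is far from its mean. The same elementary inequality bounds both probabilities.

Section \ref{sec:setup} describes the model and the statistics. Section \ref{sec:mart} presents the martingales and relates them to earlier work, Section \ref{sec:rate} states the localization results, and Section \ref{sec:discuss} concludes. The Appendix contains all proofs.

\section{Preliminary Setups}\label{sec:setup}

\subsection{Problem Setting}

Let $y_1,\dots,y_n$ be independent, with $y_i\sim F_0$ for $i\le\tau$ and $y_i\sim F_1$ for $i>\tau$. The change point $\tau=\lceil n\rho^*\rceil$ is sought among the integers from $n_0=\lceil n\rho_0\rceil$ to $n_1=\lceil n\rho_1\rceil$, where $0<\rho_0<\rho^*<\rho_1<1$. We assume $n_0\ge2$ and $n_1\le n-2$, as otherwise the statistics below are not defined. The edge joining $y_i$ and $y_j$ has weight $d(y_i,y_j)$, where $d\ge 0$ is measurable and symmetric.

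\subsection{Weighted-Graph-Based Statistics}

The average weights across the split $t$, to its left and to its right are
\[
a_t=\frac{1}{t(n-t)}\sum_{i\le t<j}d(y_i,y_j),\quad
b_t=\frac{1}{\binom t2}\sum_{i<j\le t}d(y_i,y_j),\quad
c_t=\frac{1}{\binom{n-t}2}\sum_{t<i<j}d(y_i,y_j).
\]
Define two contrasts and their scores by
\begin{align*}
T(t)&=a_t-\tfrac12(b_t+c_t), & Q_1(t)&=t(n-t)\,T(t),\\
D(t)&=\tfrac12(b_t-c_t), & Q_2(t)&=\sqrt{t(n-t)}\,|D(t)|.
\end{align*}
In the notation of \citet{nie2021}, $T_1=T$ and $T_2=2|D|$. Their statistics $S_1$ and $S_2$ are the maxima of $Q_1$ and $Q_2$ over $n_0\le t\le n_1$, multiplied by positive factors that do not depend on $t$. The estimate $\hat\tau$ is therefore a maximizer of $Q_1$ or of $Q_2$. Our results hold for every maximizer.

\subsection{Notations}

Put $m=\min(n_0,n-n_1)$, $\eta=m/n$ and $\eta_0=\frac12\min(\rho_0,1-\rho_1)$. Then $\eta_0\le\eta\le\frac12$, where the lower bound uses $\lfloor u\rfloor\ge u/2$ for $u\ge1$. The size of the change is measured by
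\[
\Delta_1=\E\,T(\tau),\qquad \Delta_2=\E\,D(\tau),
\]
which depend only on $d$, $F_0$ and $F_1$. Let $\F_t$ be the $\sigma$-field generated by the measurable functions of $(y_1,\dots,y_n)$ that are symmetric in $y_{t+1},\dots,y_n$. It records the data but not the order of the observations after $t$, so $\F_t\subseteq\F_{t+1}$. We write $\E_t=\E[\,\cdot\mid\F_t]$.

\section{Proposed Martingales}\label{sec:mart}

From now on we assume that the weights are bounded:
\begin{equation}\label{eq:bounded}
d(y_i,y_j)\le L\quad\text{a.s. for all } i\ne j,\text{ for some constant } L>0.
\end{equation}

\subsection{Moving the Split by One Step}

Once $t\ge\tau$, the observations to the right of the split are exchangeable. Given $\F_t$, the step from $t$ to $t+1$ therefore moves a uniformly chosen node from the right group to the left group. This has the following consequence, whatever the left group contains.

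\begin{lemma}[Two martingales]\label{lem:mart}
For $\tau\le t\le n_1$, the processes
\[
X_t=\frac{t(t-1)}{\tau}\,T(t)
\qquad\text{and}\qquad
Y_t=t\,(a_t-c_t)=t\,T(t)+t\,D(t)
\]
are $(\F_t)$-martingales whose increments are at most $5L/\eta^2$ in absolute value.
\end{lemma}

\paragraph{An Illustrating Example}
Let $y_i=0$ for $i\le\tau$, $y_i=1$ for $i>\tau$, and $d(y,y')=|y-y'|$. For $t\ge\tau$ we have $a_t=\tau/t$, $b_t=\tau(t-\tau)/\binom t2$ and $c_t=0$. Both martingales are constant, with $X_t=\tau-1$ and $Y_t=\tau$, and
\[
Q_1(t)=\frac{\tau(n-t)}{t-1}\,X_t
\]
decreases in $t$. This formula for $Q_1$ holds for any data. A later split can beat $\tau$ only if $X_t$ grows enough to make up for the decreasing factor in front of it.

\subsection{Connections to Other Methods}

The fact that $c_t$ is a martingale is the reverse martingale property of U-statistics \citep{hoeffding1961,berk1966}. Related martingales are used by \citet{serfling1974} for sampling without replacement and by \citet{manole2021} for sequential estimation of divergences. The use of martingale maximal inequalities to bound the tails of a change point estimator is also not new, and \citet{ferger2001} is the closest precedent known to us. The inequality we use, Lemma \ref{lem:line}, is the classical bound of \citet{hoeffding1963} and \citet{azuma1967} in line-crossing form; see \citet{howard2020} for its history. We apply it at $t=\tau$ by the method of bounded differences \citep{mcdiarmid1989}.

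Our contribution is Lemma \ref{lem:mart} and its use for localization, which to our knowledge are new. A proof through the CUSUM representation has to embed the data in a Hilbert space, control weighted vector-valued partial sums uniformly in $t$, and bound the discrepancy between each score and its CUSUM approximation. Lemma \ref{lem:mart} concerns the statistics themselves, so none of these steps arises.

\section{Localization Rate}\label{sec:rate}

\subsection{Bounded Weights}

\begin{theorem}[Localization]\label{thm:main}
Assume \eqref{eq:bounded}, and let $x>0$.

(a) \textbf{For $\boldsymbol{S_1}$}: If $\Delta_1>0$, then with probability at least $1-12e^{-x}$, every maximizer $\hat\tau$ of $Q_1$ satisfies
\[
|\hat\tau-\tau|\le\frac{200\,L^2x}{\eta^4\Delta_1^2}.
\]

(b) \textbf{For $\boldsymbol{S_2}$}: If $\Delta_2\neq0$ and $|\Delta_1|\le\eta|\Delta_2|/3$, then with probability at least $1-12e^{-x}$, every maximizer $\hat\tau$ of $Q_2$ satisfies
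\[
|\hat\tau-\tau|\le\frac{450\,L^2x}{\eta^6\Delta_2^2}.
\]
\end{theorem}

\subsection{Semi-Metrics of Negative Type}

\citet{nie2021} take $d$ to be a semi-metric of negative type. They state their theorem in terms of a map $\phi$ into a Hilbert space that satisfies
\begin{equation}\label{eq:kernel}
\langle\phi(y),\phi(y')\rangle=\widetilde k(y,y')
:=\tfrac12\big[\E\, d(y,U)+\E\, d(y',U)-d(y,y')-\E\, d(U,U')\big],
\end{equation}
where $U,U'\sim F_0$ are independent. For $l=0,1$, let $\mu_l=\E_{y\sim F_l}\phi(y)$ and $v_l=\E_{y\sim F_l}\|\phi(y)-\mu_l\|^2$. We need $\phi$ only to translate Theorem \ref{thm:main} into these terms.

\begin{corollary}[Theorem 4.3 of \citealp{nie2021}]\label{cor:nn}
Let $d$ be a semi-metric of negative type with $\widetilde k(y_i,y_i)\le M^2$ a.s.\ for all $i$. Put $C_1=3200\,\eta_0^{-4}$ and $C_2=7200\,\eta_0^{-6}$. For every $n$ and $x>0$, each of the following holds with probability at least $1-12e^{-x}$.

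(a) \textbf{For $\boldsymbol{S_1}$}: If $\mu_0\ne\mu_1$, then
\[
\left|\frac{\hat\tau-\tau}{n}\right|\le\frac{C_1}{n}\left(\frac{M^2x}{\|\mu_0-\mu_1\|^2}+\frac{M^4x}{\|\mu_0-\mu_1\|^4}\right).
\]

(b) \textbf{For $\boldsymbol{S_2}$}: If $\mu_0=\mu_1$ and $v_0\ne v_1$, then
\[
\left|\frac{\hat\tau-\tau}{n}\right|\le\frac{C_2}{n}\left(\frac{M^4x}{|v_0-v_1|^2}+\frac{M^2x}{|v_0-v_1|}\right).
\]
\end{corollary}

\begin{remark}
The corollary is slightly stronger than the original statement. There the probabilities are $1-22e^{-x}$ in (a) and $1-16e^{-x}$ in (b), the constants may also depend on $\rho^*$, and (b) is asserted only for sufficiently large $n$.
\end{remark}

\begin{remark}
Assumption 2 of \citet{nie2021} is printed as $\|\widetilde k(y_i,y_i)\|^2\le M^2$. Their proof uses $\widetilde k(y_i,y_i)\le M^2$, and we follow this reading, which makes the bounds invariant under rescaling of $d$. Under the printed condition, Theorem \ref{thm:main} applies with $L=4M$.
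\end{remark}

\begin{remark}
The original proof applies deviation bounds for sums over a fixed range to sums with the random endpoint $\hat\tau$. That step needs an additional argument for uniformity in the endpoint. Here the uniformity is part of Lemma \ref{lem:line}.
\end{remark}

\section{Discussion and Conclusion}\label{sec:discuss}

The localization rates of $S_1$ and $S_2$ both follow from two martingale identities and one scalar inequality. Negative type serves only to identify $\Delta_1$ and $\Delta_2$ with differences in mean and variance. The proof also shows that $S_2$ tolerates a small change in the mean.

Our scope is the localization theorem. The results of \citet{nie2021} on null distributions, power and binary segmentation are separate statements, which we neither use nor reprove. We have not optimized the constants, and we do not claim that the fourth power of $\|\mu_0-\mu_1\|$ in their bound is sharp. Finally, the martingales rely on exchangeability within each phase, so the argument does not cover the serially dependent data of \citet{benhariz2007} and \citet{boniece2023}.

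\appendix

\section{Technical Proofs}

Replacing $d$ by $\min(d/L,1)$ almost surely divides all weights by $L$ and leaves the maximizers unchanged. In proving Lemma \ref{lem:mart} and Theorem \ref{thm:main} we therefore assume that $L=1$ and $0\le d\le1$ everywhere.

\subsection{A Useful Result}

\begin{lemma}[Line crossing]\label{lem:line}
Let $Z_0,\dots,Z_N$ be a real martingale with $|Z_{h+1}-Z_h|\le K$. For any $\eps,r>0$,
\[
\P\big(|Z_h-Z_0|\ge\eps h\text{ for some } r\le h\le N\big)\le2e^{-r\eps^2/(2K^2)}.
\]
\end{lemma}

\begin{proof}
Let $\lambda=\eps/K^2$. By convexity, the conditional mean of $e^{\lambda(Z_{h+1}-Z_h)}$ given the past is at most $\cosh(\lambda K)\le e^{\lambda^2K^2/2}=e^{\lambda\eps/2}$. Hence $W_h=e^{\lambda(Z_h-Z_0-\eps h/2)}$ is a positive supermartingale with $W_0=1$. If $Z_h-Z_0\ge\eps h$ for some $h\ge r$, then $W$ reaches the level $e^{\lambda\eps r/2}$. By optional stopping, this has probability at most $e^{-\lambda\eps r/2}$. The same bound holds for $-Z$.
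\end{proof}

\subsection{Proof of Lemma \ref{lem:mart}}

\begin{proof}
The averages $a_t,b_t,c_t$ are $\F_t$-measurable. Fix $\tau\le t<n_1$. Permuting $y_{t+1},\dots,y_n$ preserves the law of the data, so $\E_t$ is the average over these permutations. Thus, for distinct $j,j'>t$,
\[
\E_t\sum_{i\le t}d(y_i,y_j)=t\,a_t,\qquad \E_t\,d(y_j,y_{j'})=c_t .
\]
At the split $t+1$, each node on the right has $t$ crossing edges to $y_1,\dots,y_t$ and one to $y_{t+1}$. The left group has its $\binom t2$ old edges and $t$ new edges to $y_{t+1}$. Therefore
\[
\E_t\,a_{t+1}=\frac{t\,a_t+c_t}{t+1},\qquad
\E_t\,b_{t+1}=\frac{(t-1)\,b_t+2a_t}{t+1},\qquad
\E_t\,c_{t+1}=c_t .
\]
It follows that
\[
\E_t\,T(t+1)=\frac{t-1}{t+1}\,T(t),\qquad
\E_t\,[a_{t+1}-c_{t+1}]=\frac{t}{t+1}\,(a_t-c_t),
\]
which says that $X$ and $Y$ are martingales.

For the increments, note that the average weights over two nested edge sets $P\subseteq P'$ differ by at most $|P'\setminus P|/|P'|$. So one step changes $b_t$ by at most $\frac2{t+1}$ and $c_t$ by at most $\frac2{n-t}$. Deleting the old crossing edges at $y_{t+1}$ and then adding the new ones changes $a_t$ by at most $\frac1{n-t}+\frac1{t+1}$. All three bounds are at most $2/m$. Hence $T(t)$ and $a_t-c_t$, which lie in $[-1,1]$, change by at most $4/m$. This gives
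\[
|X_{t+1}-X_t|\le\frac t\tau\Big(\frac{4(t-1)}m+2\Big)\le\frac1\eta\Big(\frac4\eta+2\Big),
\qquad
|Y_{t+1}-Y_t|\le\frac{4t}{m}+1\le\frac4\eta+1 .
\]
Both are at most $5/\eta^2$, because $\eta\le\frac12$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Take $\eps=\Delta_1/2$ in part (a) and $\eps=\eta|\Delta_2|/3$ in part (b). Put $K=5/\eta^2$ and $r=2K^2x/\eps^2$. In both parts $r$ is the claimed bound on $|\hat\tau-\tau|$, so we may assume $r\le n$. We apply Lemma \ref{lem:line} to six martingales, each time with failure probability at most $2e^{-x}$.

Changing one observation changes $a_\tau$ by at most $1/m$ and one of $b_\tau,c_\tau$ by at most $2/m$, leaving the other fixed. It therefore changes $T(\tau)$ and $D(\tau)$ by at most $2/m$. By independence, the martingales $n\E[T(\tau)\mid y_1,\dots,y_h]$ and $n\E[D(\tau)\mid y_1,\dots,y_h]$, $0\le h\le n$, have increments at most $2/\eta\le K$. At $h=n$, the lemma gives
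\begin{equation}\label{eq:start}
|T(\tau)-\Delta_1|<\eps,\qquad |D(\tau)-\Delta_2|<\eps .
\end{equation}
For the martingales of Lemma \ref{lem:mart}, it gives
\begin{equation}\label{eq:cone}
|X_{\tau+h}-X_\tau|<\eps h,\qquad |Y_{\tau+h}-Y_\tau|<\eps h
\qquad\text{for all } r\le h\le n_1-\tau .
\end{equation}
It also gives \eqref{eq:cone} for the reversed sequence $y_n,\dots,y_1$, with change point $n-\tau$ and search window $[n-n_1,n-n_0]$. We work on the event where all these bounds hold, which has probability at least $1-12e^{-x}$.

Reversal sends $t$ to $n-t$ and exchanges $b$ and $c$. It preserves $m$, the two scores, the hypotheses and \eqref{eq:start}. So it suffices to show that a split $t=\tau+h\le n_1$ with $h\ge r$ has a strictly smaller score than $\tau$. For such $t$, the definition of $X$ gives
\begin{equation}\label{eq:identity}
t\,T(t)-\tau T(\tau)=\frac{\tau}{t-1}\big(X_t-X_\tau-h\,T(\tau)\big),
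\qquad 0<\frac{\tau}{t-1}\le1 .
\end{equation}

\subsubsection{For $S_1$}

By \eqref{eq:start}, $T(\tau)>\eps$. By \eqref{eq:cone} and \eqref{eq:identity}, it follows that $t\,T(t)<\tau T(\tau)$. Hence
\[
Q_1(t)=(n-t)\,t\,T(t)<(n-t)\,\tau T(\tau)<Q_1(\tau).
\]
This proves (a). \qed

\subsubsection{For $S_2$}

Here $|\Delta_1|\le\eps$ and $|\Delta_2|=3\eps/\eta$. So \eqref{eq:start} gives $|T(\tau)|<2\eps$ and $|D(\tau)|>2\eps/\eta\ge2\eps n/\tau$. By \eqref{eq:cone} and \eqref{eq:identity}, $|t\,T(t)-\tau T(\tau)|<3\eps h$. Since $t\,D(t)=Y_t-t\,T(t)$, we obtain
\[
t\,|D(t)|<\tau|D(\tau)|+4\eps h\le\tau|D(\tau)|\,(1+2h/n)\le\tau|D(\tau)|\,e^{2h/n}.
\]
The function $w(s)=\sqrt{(n-s)/s}$ has logarithmic derivative $-\frac{n}{2s(n-s)}\le-\frac2n$ on $(0,n)$, so $w(t)\le w(\tau)e^{-2h/n}$. Multiplying the two bounds,
\[
Q_2(t)=w(t)\,t\,|D(t)|<w(\tau)\,\tau\,|D(\tau)|=Q_2(\tau).
\]
This proves (b). \qed

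\subsection{Proof of Corollary \ref{cor:nn}}

\begin{proof}
Since $d(y,y)=0$, equation \eqref{eq:kernel} gives $d(y,y')=\|\phi(y)-\phi(y')\|^2$. As $\|\phi(y_i)\|\le M$ a.s., condition \eqref{eq:bounded} holds with $L=4M^2$. For independent $y\sim F_l$ and $y'\sim F_{l'}$, we have $\E\,d(y,y')=\|\mu_l-\mu_{l'}\|^2+v_l+v_{l'}$. Hence
\[
\Delta_1=\|\mu_0-\mu_1\|^2,\qquad\Delta_2=v_0-v_1 .
\]
Since $\eta\ge\eta_0$, Theorem \ref{thm:main} bounds $|\hat\tau-\tau|$ by $C_1M^4x/\|\mu_0-\mu_1\|^4$ in (a) and by $C_2M^4x/|v_0-v_1|^2$ in (b). The remaining terms in the corollary are positive.
\end{proof}

\end{document}
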